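# RESTARTED ADJOINT SAMPLING: POLYNOMIAL ERROR PROPAGATION FOR MULTIMODAL TARGETS WITH BOUNDED FORCES AND COVERING RESTARTS

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

Adjoint Sampling (AS) trains a diffusion sampler by regression on gradients of the log-target. It can be unstable, and it is exponentially slow to discover separated modes or to correct their weights. We give a restarted version that overcomes all three failures, under the conditions below, without importance weights, density values or damping. Assume that the log-ratio of the target to the Gaussian reference is $L$-Lipschitz and that the fitted fields are bounded by $L$. Assume also that every regression comes within $\epsilon^2$ of the risk of its ideal regressor on its own training distribution. Then $O(L^2\log(2L/\epsilon))$ regressions yield a time-discretized sampler with total-variation error $O(L^2(L+\sqrt d)\sqrt C\,\epsilon)$, where $C$ is a coverage constant. No isoperimetric inequality is assumed. Without any knowledge of the modes, one can take $C=(e(1+L^2/d))^d$. For a mixture with known components and wrong weights, suitably constrained models make $C$ equal to the weight mismatch in every dimension. With empirical risk minimization, polynomially many gradient evaluations suffice in fixed dimension. For $k$-component Gaussian mixtures with the reference covariance, $\widetilde O(d)(2L)^{O(k)}$ evaluations suffice at fixed accuracy. These are sample bounds, not bounds on optimization time. Two lower bounds show why exploration and short time blocks are both needed.

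## 1 INTRODUCTION

Diffusion samplers draw from a density known only up to normalization by learning the drift of a stochastic differential equation. Adjoint Sampling (AS; Havens et al., 2025), derived from Adjoint Matching (Domingo-Enrich et al., 2025), makes this task unusually cheap. It simulates endpoints, evaluates one gradient at each, fills in intermediate states with Brownian bridges, and solves a least-squares problem.

Anonymous (2027) identified three failures of this iteration that persist under exact regression. For a narrow Gaussian target, the mean error oscillates and grows. For Gaussian modes lying $2L$ standard deviations apart, the signals that discover a missing mode and correct a wrong weight are exponentially small in $L^2$. That work poses the problem of keeping the regression structure of AS while obtaining both stability and correct allocation of mass. It points to importance weighting, sequential correction and annealing as possible sources of the missing information.

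Two obstacles face a solution based on gradients alone. First, the weights are encoded in gradients between the modes. Endpoints from that region cannot simply be added to the AS buffer, because the buffer determines the conditional expectation being learned. Second, this information must travel from the terminal time back to the early times at which a trajectory chooses its mode. A chain of regressions can carry it, but losing a constant factor at each link would make the cost exponential again.

**Contributions.** We analyze *Restarted Adjoint Sampling* (RAS). It runs the AS regression on short time blocks, starts each block from exploratory states, and passes a scalar potential from each block to the preceding one. For targets whose log-ratio to the reference is $L$-Lipschitz, we prove the following.

- **Stability under learning error.** With $O(L^2)$ blocks, the undamped iteration contracts to the level of the regression error from any control bounded by $L$. The analysis includes Euler discretization (Prop. 3.1).
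- **Errors add across blocks.** Under a coverage condition, the sampling error is a polynomial factor times $\sqrt C$ times the regression error (Thm. 3.3). Gaussian restarts always give coverage, with $C$ polynomial in $L$ in fixed dimension.
- **Mode discovery and weight correction from finite samples.** Empirical risk minimization needs polynomially many gradient evaluations in fixed dimension. The same holds in any dimension for mixtures of a fixed number of unit-covariance Gaussians (Cor. 3.5).
- **Both modifications are needed.** Without exploratory restarts, wrong weights are compatible with exponentially small regression errors. With $m\le L^2$ equal blocks, the linearized weight error survives for $e^{L^2/2m}$ iterations, up to a polynomial factor (Props. 3.7 and 3.8).

**Related work.** The first related line concerns convergence of matching iterations. Havens et al. (2025) and Domingo-Enrich & Han (2026) characterize their fixed or critical points. Blessing et al. (2026) introduce damping and leave convergence open. Newton Matching (Li et al., 2026) has a globally convergent ideal iteration, whose exact update involves the density of the current model. Our method evaluates no density, and our guarantee covers inexact regression. To our knowledge, no earlier guarantee for an AS-type sampler both tolerates regression error and is polynomial in the mode separation.

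The second line supplies our ingredients. The closest work is Huang et al. (2024), who split a diffusion into short segments and estimate each score from the next by nested Monte Carlo, at quasi-polynomial cost under smoothness assumptions. Wainwright (2025) uses a related splitting. Backward regression is standard for semilinear PDEs (Huré et al., 2020), and OuYang et al. (2024) bootstrap energies across noise levels from energy values. Restart distributions and coverage constants come from reinforcement learning (Kakade & Langford, 2002; Bagnell et al., 2003; Munos & Szepesvári, 2008). Our use of Girsanov's theorem follows Chen et al. (2023).

The third line studies the insensitivity of scores to mode weights (Wenliang & Kanagawa, 2021; Koehler et al., 2023). Zhang et al. (2022) address it by mixing in a distribution that connects the modes. Our restarts connect modes along rays, in the spirit of thermodynamic integration (Kirkwood, 1935). Using density values, simulated tempering already samples common-covariance Gaussian mixtures in polynomial time (Ge et al., 2018). Our contribution is an error analysis showing that learned regression on gradients can also avoid the exponential cost.

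## 2 BACKGROUND: ADJOINT SAMPLING ON A TIME BLOCK

Let $\gamma_t=\mathcal N(0,tI_d)$, with $\gamma_0$ the point mass at the origin. Write the target as
$$p^{\rm tar}\propto\gamma_1e^{h}.$$
Thus $-h$ is the terminal cost of AS. We call $\nabla h$ the *force*. Unless stated otherwise, $h$ is $L$-Lipschitz with $L\ge1$, and we fix a version of $\nabla h$ bounded by $L$. Every mixture of unit-covariance Gaussians with means of norm at most $L$ has this form.

For an $L$-Lipschitz function $W$ and a block length $\delta$, define
$$S_sW=\log(\gamma_s*e^W),\qquad v^W(x,\tau)=\nabla S_{\delta-\tau}W(x),\quad 0\le\tau<\delta. \tag{1}$$
For $s>0$, the function $S_sW$ is smooth and $L$-Lipschitz. Let $F_z$ be Wiener measure on $[0,\delta]$, started at $z$ and reweighted by $\exp(W(X_\delta)-S_\delta W(z))$. We use three standard properties of this Doob transform (Föllmer, 1985; Lehec, 2013).

1. Under $F_z$, the process solves $dX_\tau=v^W(X_\tau,\tau)\,d\tau+dB_\tau$.
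2. Conditioned on its endpoint, the process is a Brownian bridge.
3. The drift is the bounded martingale
$$v^W(X_\tau,\tau)=\mathbb E_{F_z}[\nabla W(X_\delta)\mid (X_s)_{s\le\tau}]. \tag{2}$$

AS takes $\delta=1$, $z=0$ and $W=h$. It iterates Eq. 2, drawing the endpoint from the current sampler and the intermediate state from the bridge.

We write $\mathrm{TV}(P,Q)=\sup_A|P(A)-Q(A)|$ and $H^2(P,Q)=\int(\sqrt{dP}-\sqrt{dQ})^2$. Recall that $H^2\le\mathrm{KL}$ and $\mathrm{TV}^2\le\mathrm{KL}/2$.

## 3 THEORETICAL ANALYSIS

We state the algorithm and the results here. All proofs are in the appendices.

**The algorithm.** Fix the number of blocks $m$, the number of Euler steps per block $M$, and the number of iterations per block $n$. Put $\delta=1/m$, $t_j=j\delta$ and $\Delta=\delta/M$.

Let $q$ be a *buffer law* from which we can sample. Let $q_j$ be the law of $t_jY+\sqrt{t_j(1-t_j)}\,\xi$, with independent $Y\sim q$ and $\xi\sim\gamma_1$. The *restart law* $\mu_j$ is the law of $\Theta Z$, where $Z\sim q_j$. The independent factor $\Theta$ equals $1$ with probability $1/2$ and is otherwise uniform on $[0,1]$. Half of the restart points are therefore pulled toward the origin.

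Set $W_m=h$. For $j=m,\dots,1$, perform two steps.

1. *AS iterations.* Start from any control $v_{j,0}$. For $i=0,\dots,n-1$, generate data as follows. Draw $Z\sim\mu_{j-1}$, and run $M$ Euler–Maruyama steps from $Z$ with control $v_{j,i}$ to obtain $Y$. Draw $\tau$ uniformly from $\{0,\Delta,\dots,\delta-\Delta\}$. Draw $X$ at time $\tau$ from the Brownian bridge between $Z$ and $Y$. Fit $v_{j,i+1}$ using the risk
$$\mathcal L(v)=\mathbb E|v(X,\tau)-\nabla W_j(Y)|^2. \tag{3}$$
2. *Potential fit.* If $j\ge2$, generate $(Z,Y)$ with the control $v_{j,n}$. Fit a scalar function $W_{j-1}$ using the risk
$$\mathcal L'(W)=\mathbb E|\nabla W(Z)-\nabla W_j(Y)|^2. \tag{4}$$

The final sampler is the Euler–Maruyama chain started at $0$ and driven by $v_{1,n},\dots,v_{m,n}$ in turn. Denote its terminal law by $\widehat p$. The target is accessed only in block $m$, through one force evaluation per endpoint. For $m=1$, the algorithm is AS.

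**Assumption A (regression accuracy).** All controls are measurable and bounded by $L$. All fitted potentials are $C^1$ and $L$-Lipschitz. For some $\epsilon\in(0,L]$, every fit satisfies the corresponding inequality
$$\mathcal L(v_{j,i+1})\le\mathcal L(v^{W_j})+\epsilon^2,\qquad \mathcal L'(W_{j-1})\le\mathcal L'(S_\delta W_j)+\epsilon^2. \tag{5}$$

Each risk is measured on the distribution actually used in that regression. The errors may be biased or adversarial. Throughout, we take
$$m\ge250L^2,\qquad M\ge L^2/\epsilon^2,\qquad n\ge\log_2(2L/\epsilon). \tag{6}$$

We first study **the stability of the iteration within a block**. Let $D_{j,i}(z)=\mathrm{KL}(F_z\|P_z)$. Here $F_z$ is built from $W_j$, and $P_z$ is the law of the continuously interpolated Euler scheme with control $v_{j,i}$.

**Proposition 3.1 (Stability under learning error).** *Under Assumption A and Eq. 6, the quantities $a_i=(2m\,\mathbb E_{\mu_{j-1}}D_{j,i})^{1/2}$ satisfy $a_{i+1}\le a_i/2+2\epsilon$. Consequently,*
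$$\mathbb E_{\mu_{j-1}}D_{j,n}\le\frac{\epsilon^2}{16L^2},\qquad \|\nabla S_\delta W_j-\nabla W_{j-1}\|_{L^2(\mu_{j-1})}\le\frac{13}{4}\epsilon, \tag{7}$$
*where the second bound applies for $j\ge2$.*

We next study **the propagation of errors between blocks**. Proposition 3.1 compares each block with the learned label $\nabla W_j$, which is itself inexact. We never compare that label with the true score. Instead, we track the probability laws
$$\pi_j[W]\propto\gamma_{t_j}e^W,\qquad \pi_j=\pi_j[W_j],\qquad \widetilde\pi_{j-1}=\pi_{j-1}[S_\delta W_j].$$
Both $\pi_0$ and $\widetilde\pi_0$ are the point mass at $0$. On these laws, the nonlinear map $S_\delta$ acts as a Markov kernel, so it cannot increase total variation. This is why Eq. 4 fits a potential.

**Proposition 3.2 (Errors add).** *For any Lipschitz potentials and bounded controls with $W_m=h$, put $R_j=S_\delta W_{j+1}-W_j$. Then*
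$$\mathrm{TV}(\widehat p,p^{\rm tar})\le\sum_{j=1}^{m}\sqrt{\tfrac12\mathbb E_{\widetilde\pi_{j-1}}D_{j,n}}+\sum_{j=1}^{m-1}\ \max_{P\in\{\pi_j,\widetilde\pi_j\}}\mathbb E_P|R_j-R_j(0)|. \tag{8}$$

The last terms involve values of $R_j$, whereas the regressions control only its gradient. The factor $\Theta$ closes this gap, because the restart law then controls the gradient along the rays from the origin to the buffer states.

Call a function an *$r$-ridge* if it depends on $x$ only through the orthogonal projection onto some subspace of dimension at most $r$. The subspace need not be known and may differ between functions. Every function is a $d$-ridge.

**Theorem 3.3 (Polynomial error propagation).** *Let $h$ be $L$-Lipschitz, and suppose that Assumption A and Eq. 6 hold. Consider either of the following settings.*

- ***Cold start.*** *For some $1\le r\le d$, all $W_j$ (including $h$) and all $v_{j,n}(\cdot,\tau)$ are $r$-ridges. Set*
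$$\rho=\min(2r,d),\qquad q=\mathcal N\big(0,(1+L^2/\rho)I_d\big),\qquad C=\big(e(1+L^2/\rho)\big)^\rho .$$
- ***Warm start.*** *The buffer law is arbitrary, and $\pi_j[W_j]\le Cq_j$ for $j=1,\dots,m$. Set $\rho=d$.*

*Then*
$$\boxed{\ \mathrm{TV}(\widehat p,p^{\rm tar})\le5\,m\,(\sqrt\rho+L)\,\sqrt C\;\epsilon.\ } \tag{9}$$

The cold start with $r=d$ imposes no further condition on the target or the models. In one dimension, with $m=\lceil250L^2\rceil$, it gives error $O(L^4\epsilon)$ regardless of the number and weights of the modes.

The warm start constrains the fitted potentials, so that they cannot create modes outside the region covered by the buffer. For weight correction, this constraint has a simple form. Write $\operatorname{osc}f=\sup f-\inf f$.

**Corollary 3.4 (Weight correction in any dimension).** *Let $p^{\rm tar}$ and $q\propto\gamma_1e^{h^0}$ be mixtures of the same unit-covariance Gaussians, with means of norm at most $L$ and positive weights $w_l$ and $w_l^0$. Put*
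$$C=\frac{\max_l w_l/w^0_l}{\min_l w_l/w^0_l}.$$
*Suppose that Assumption A and Eq. 6 hold, and that $\operatorname{osc}(W_j-S_{1-t_j}h^0)\le\log C$ for $j<m$. Then Eq. 9 holds with $\rho=d$, for any number of components. The ideal regressors $S_\delta W_{j+1}$ satisfy the same oscillation constraint.*

We now show **that finite samples achieve the required accuracy**. The notation $\widetilde O$ hides logarithmic factors.

**Corollary 3.5 (Finite-sample guarantees).** *Let $\alpha,\beta\in(0,1/2)$. In each case below, there are finite model classes, depending only on the stated parameters, with the following property. Cold-start RAS with empirical risk minimization on fresh samples attains $\mathrm{TV}(\widehat p,p^{\rm tar})\le\alpha$ with probability at least $1-\beta$.*

1. *For fixed $d$ and any $L$-Lipschitz $h$, it uses $\mathrm{poly}(L/\alpha)\log(1/\beta)$ force evaluations and Euler steps.*
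2. *For any $d$ and any mixture of $k$ unit-covariance Gaussians, with unknown weights and unknown means of norm at most $L$, it uses $\widetilde O\big(d\,(2L)^{O(k)}\alpha^{-4}\big)$ force evaluations.*

Unbounded forces can be handled by a truncation that also uses gradients only.

**Proposition 3.6 (Unbounded forces).** *Let $p^{\rm tar}$ be any positive $C^1$ density, and let $\varrho$ be the density of $|X|$ under it. For $R\ge\sqrt{2d}$, let $h^R$ be $h$ composed with the projection onto the ball of radius $R$ about the origin. Then $h^R$ is Lipschitz with constant $\max_{|x|\le R}|\nabla h(x)|$, and its gradient costs one force evaluation. The law $p^R\propto\gamma_1e^{h^R}$ satisfies*
$$\mathrm{TV}(p^R,p^{\rm tar})\le\max\{p^{\rm tar}(|X|>R),\ 2\varrho(R)/R\}.$$

Finally, we ask **whether either modification can be omitted**. Take $d=1$ and $h_\theta(x)=\log\cosh(Lx+\theta)$. The corresponding target mixes $\mathcal N(-L,1)$ and $\mathcal N(L,1)$, with left weight $(1+e^{2\theta})^{-1}$.

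**Proposition 3.7 (Covering the modes is not enough).** *Fix $\theta\ne0$ and let $h=h_\theta$. Let $q$ be the equal-weight mixture, take $m\ge250L^2$, and replace $\Theta$ by $1$. There are fits that satisfy the warm-start condition with $C=2$ and Eq. 5 with $\epsilon^2=O_\theta(L^2e^{-L^2/8})$, for which $\widehat p$ is symmetric about $0$ for every $n$ and $M$.*

**Proposition 3.8 (Too few blocks).** *Let $h=h_0$ and $\Lambda=L/\sqrt m\ge1$. Use continuous time and exact regression, and suppose that blocks $2,\dots,m$ and the potential $W_1$ are exact. Initialize the first block at $L\tanh(Lx+\theta)$. Allow damping, in which iteration $i$ moves the control a fraction $\eta_i\in(0,1]$ toward its update. Let $b_i(\theta)=\mathbb E\tanh(LX_1)$ be the mode imbalance after $i$ iterations, whose correct value is $0$. Then*
$$b_i'(0)\ge\tfrac12b_0'(0)>0\qquad\text{for all }i\le\frac{e^{\Lambda^2/2}}{20\Lambda^3}.$$

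Halving the linearized weight error in polynomially many iterations therefore requires $m=\Omega(L^2/\log L)$ equal blocks. In this sense, the block count in Eq. 6 is optimal up to a logarithm.

## 4 APPLICATION TO THE FAILURE-MODE EXAMPLES

The one-dimensional Gaussian tests of Anonymous (2027) use unit noise and one or two components, with means in $\{-1,1\}$ and variance $\sigma^2\le1$. Taking $R=2+\sqrt{2\log(2/\alpha)}$ in Prop. 3.6 gives truncation error at most $\alpha$ and $L=O(R/\sigma^2)$. We apply RAS to the truncated target.

**(a) Instability.** The AS mean error is multiplied by $1+\log\sigma^2/(1-\sigma^2)$, which is below $-1$ for small $\sigma$. For RAS, Prop. 3.1 gives contraction in every block, for every $\sigma$ and without damping.

**(b) Missing-mode discovery.** The estimated discovery time of AS is $\exp(1/(2\sigma^2))$, up to a polynomial factor. Corollary 3.5 gives total-variation error $2\alpha$ after $\mathrm{poly}(1/\sigma,1/\alpha)$ force evaluations, with high probability. The initial control may miss a mode entirely.

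**(c) Weight correction.** The same bound holds uniformly in the target weights. It controls the probability of each basin to within $2\alpha$.

These conclusions are analytical. We have run no numerical experiments.

## 5 DISCUSSION

The exponential slowness of AS is not forced by its use of gradient labels. Restarts collect the information between the modes without changing the conditional law given the starting point. Short blocks make the iteration contract. Scalar potentials make the errors of successive blocks add.

The guarantee has limits. The cold-start constant is exponential in the ridge dimension, so we do not obtain efficient mode discovery for arbitrary high-dimensional targets. The warm start needs a constraint on the potentials, which may be hard to enforce when the buffer density is unknown. We bound samples and regressions, but not the time needed to optimize a network. The polynomial exponents have not been optimized. A natural next question is whether adaptive restarts can reduce the factor $(2L)^{O(k)}$ to a polynomial in $k$ and $L$.

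## A STABILITY WITHIN A BLOCK

### A.1 Regression under an incorrect law

**Lemma A.1.** *Let $Q$ and $F$ be laws of an input–label pair $(\omega,\ell)$ with $|\ell|\le L$. Put $v^*(\omega)=\mathbb E_F[\ell\mid\omega]$, in a version bounded by $L$, and let $H=H(Q,F)$. If $|v|\le L$ and $\mathbb E_Q|v-\ell|^2\le\mathbb E_Q|v^*-\ell|^2+\epsilon^2$, then*
$$\|v-v^*\|_{L^2(Q)}\le9LH+\epsilon,\qquad\|v-v^*\|_{L^2(F)}\le11LH+\epsilon .$$

*Proof.* Put $\psi=v-v^*$ and $x=\|\psi\|_{L^2(Q)}$. Since $|\psi|\le2L$, the triangle inequality applied to $|\psi|\sqrt{dF}$ gives
$$\|\psi\|_{L^2(F)}\le x+2LH. \tag{10}$$
Let $\phi=\psi\cdot(\ell-v^*)$. Expanding the risk inequality gives $x^2\le2\mathbb E_Q\phi+\epsilon^2$. Moreover, $\mathbb E_F\phi=0$ and $|\phi|\le2L|\psi|$. By Cauchy–Schwarz and Eq. 10,
$$\mathbb E_Q\phi=\int\phi\,(\sqrt{dQ}-\sqrt{dF})(\sqrt{dQ}+\sqrt{dF})\le2LH(2x+2LH).$$
Hence $x^2\le8LHx+8L^2H^2+\epsilon^2$. It follows that
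$$x\le4LH+\sqrt{24L^2H^2+\epsilon^2}\le9LH+\epsilon.$$
Equation 10 gives the second claim. ∎

### A.2 Proof of Proposition 3.1

Fix $j$, and write $W=W_j$, $\mu=\mu_{j-1}$, $v_i=v_{j,i}$ and $D_i=D_{j,i}$. Let $Q_i$ be the law of $(Z,\tau,X,Y)$ generated with $v_i$. Let $F$ be the corresponding law when $Y$ is the endpoint of $F_Z$.

Because $F_z$ has Brownian bridges, the triple $(Z,X,Y)$ under $F$, given $\tau$, has the law of $(X_0,X_\tau,X_\delta)$ for the ideal process. Equation 2 therefore gives
$$\mathbb E_F[\nabla W(Y)\mid X,\tau]=v^W(X,\tau),\qquad \mathbb E_F[\nabla W(Y)\mid Z]=\nabla S_\delta W(Z). \tag{11}$$
Both $Q_i$ and $F$ generate $(\tau,X)$ from $(Z,Y)$ by the same kernel. Data processing and $m\ge250L^2$ give
$$H(Q_i,F)\le(\mathbb E_\mu D_i)^{1/2}=\frac{a_i}{\sqrt{2m}}\le\frac{a_i}{22L}. \tag{12}$$

Let $\underline s=\Delta\lfloor s/\Delta\rfloor$ and $N_s=v^W(X_s,s)$. All drifts are bounded, so Girsanov's theorem gives
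$$D_i(z)=\frac12\,\mathbb E_{F_z}\int_0^\delta|N_s-v_i(X_{\underline s},\underline s)|^2\,ds. \tag{13}$$
In particular, $a_0\le2L$. Since $N$ is a martingale, the expected integrand equals
$$\mathbb E|N_{\underline s}-v_i(X_{\underline s},\underline s)|^2+\big(\mathbb E|N_s|^2-\mathbb E|N_{\underline s}|^2\big).$$
The function $s\mapsto\mathbb E|N_s|^2$ is nondecreasing and bounded by $L^2$. The integral of the second term is therefore at most $\Delta L^2$. Thus
$$a_i\le\|v_i-v^W\|_{L^2(F)}+L/\sqrt M\le\|v_i-v^W\|_{L^2(F)}+\epsilon. \tag{14}$$

Apply Lemma A.1 to the fit of $v_{i+1}$, using Eqs. 5 and 11. Together with Eqs. 12 and 14, this gives
$$a_{i+1}\le11L\,H(Q_i,F)+2\epsilon\le a_i/2+2\epsilon .$$
Hence $a_n\le2L\,2^{-n}+4\epsilon\le5\epsilon$. By Eq. 12, both $(\mathbb E_\mu D_n)^{1/2}$ and $H(Q_n,F)$ are at most $\epsilon/(4L)$.

Finally, apply Lemma A.1 to the potential fit, whose input $Z$ has law $\mu$. The gradient error is at most $9L\,H(Q_n,F)+\epsilon\le13\epsilon/4$. ∎

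## B ERROR PROPAGATION BETWEEN BLOCKS

### B.1 Proof of Proposition 3.2

Consider the joint law proportional to
$$\gamma_{t_{j-1}}(dz)\,\gamma_\delta(y-z)\,e^{W_j(y)}\,dy. \tag{15}$$
Its marginals are $\widetilde\pi_{j-1}$ and $\pi_j$. Its conditional law of $y$ given $z$ is the endpoint kernel $\mathsf F_j$ of $F_z$. Therefore $\widetilde\pi_{j-1}\mathsf F_j=\pi_j$.

Let $\mathsf K_j$ be the learned Euler kernel of block $j$, and let $\widehat p_j$ be the law of the sampler at time $t_j$. Markov kernels contract total variation, so
$$\mathrm{TV}(\widehat p_j,\pi_j)\le\mathrm{TV}(\widehat p_{j-1},\pi_{j-1})+\mathrm{TV}(\pi_{j-1},\widetilde\pi_{j-1})+\mathrm{TV}(\widetilde\pi_{j-1}\mathsf K_j,\widetilde\pi_{j-1}\mathsf F_j). \tag{16}$$
By the Pinsker and Jensen inequalities, the last term is at most $(\frac12\mathbb E_{\widetilde\pi_{j-1}}D_{j,n})^{1/2}$.

To bound the middle terms, fix $1\le j<m$ and put $\bar R=R_j-R_j(0)$. Then $\widetilde\pi_j=e^{\bar R-c}\pi_j$ for some constant $c$. If $c\ge0$, then
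$$\mathrm{TV}(\pi_j,\widetilde\pi_j)=\mathbb E_{\widetilde\pi_j}(1-e^{c-\bar R})_+\le\mathbb E_{\widetilde\pi_j}(\bar R-c)_+\le\mathbb E_{\widetilde\pi_j}|\bar R|.$$
If $c<0$, then
$$\mathrm{TV}(\pi_j,\widetilde\pi_j)=\mathbb E_{\pi_j}(1-e^{\bar R-c})_+\le\mathbb E_{\pi_j}(c-\bar R)_+\le\mathbb E_{\pi_j}|\bar R|.$$
Sum Eq. 16 over $j$, using $\widehat p_0=\pi_0=\widetilde\pi_0$ and $\pi_m=p^{\rm tar}$. ∎

### B.2 One Gaussian covers all Lipschitz tilts

**Lemma B.1.** *Let $W$ be $L$-Lipschitz on $\mathbb R^\rho$, and let $0<t\le1$. The density $p\propto\gamma_te^W$ satisfies*
$$p\le\big(e(1+L^2/\rho)\big)^\rho\;\mathcal N\big(0,\,t(1+tL^2/\rho)I_\rho\big).$$

*Proof.* Rescaling space by $\sqrt t$ replaces $L$ by $L\sqrt t\le L$. It therefore suffices to treat $t=1$, with an arbitrary $L>0$. The Lipschitz bound gives
$$\frac1{p(x)}\ge\int\exp\big(-x\cdot y-\tfrac12|y|^2-L|y|\big)\,dy.$$
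Put $a=(|x|-L)_+$ and $y_0=-ax/|x|$, with $y_0=0$ if $a=0$. Substituting $y=y_0+u$, the exponent is at least
$$\tfrac12a^2-(x+y_0)\cdot u-\tfrac12|u|^2-L|u|.$$
By the symmetry $u\mapsto-u$, deleting the linear term can only decrease the integral.

Put $s^2=1+L^2/\rho$. Since $L|u|\le\rho/2+L^2|u|^2/(2\rho)$, we obtain
$$1/p(x)\ge e^{(a^2-\rho)/2}(2\pi/s^2)^{\rho/2}.$$
Cauchy–Schwarz gives $|x|^2\le(a+L)^2\le(a^2+\rho)s^2$. Hence $p(x)\le e^\rho s^{2\rho}\,\mathcal N(x;0,s^2I_\rho)$. ∎

### B.3 Proof of Theorem 3.3

Define $\Gamma_j(x)=\int_0^1|\nabla R_j(\theta x)|^2\,d\theta$. We first show that, in both settings,
$$\mathbb E_{\widetilde\pi_{j-1}}D_{j,n}\le C\,\mathbb E_{q_{j-1}}D_{j,n},\qquad \mathbb E_P\Gamma_j\le C\,\mathbb E_{q_j}\Gamma_j\quad\text{for }P\in\{\pi_j,\widetilde\pi_j\}. \tag{17}$$
The first inequality is trivial for $j=1$.

*Warm start.* In Eq. 15, the conditional law of $z$ given $y$ is the Brownian-bridge kernel, which does not depend on $W_j$. This kernel maps $\pi_j$ to $\widetilde\pi_{j-1}$ and $q_j$ to $q_{j-1}$. Thus $\pi_j\le Cq_j$ implies $\widetilde\pi_{j-1}\le Cq_{j-1}$, and Eq. 17 follows.

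*Cold start.* Here $q_j=\mathcal N(0,t_j(1+t_jL^2/\rho)I_d)$. The operator $S_s$ preserves the subspace of a ridge. Choose a $\rho$-dimensional subspace containing the subspaces of $W_j$ and $W_{j+1}$, and let $\Pi$ project onto it. Then $\Gamma_j$ depends only on $\Pi x$. Under both $\pi_j$ and $\widetilde\pi_j$, the law of $\Pi X$ is an $L$-Lipschitz tilt of the $\rho$-dimensional Gaussian of variance $t_j$. Lemma B.1 gives the second inequality in Eq. 17.

For the first inequality, split Eq. 13 into its $M$ Euler steps. For the step beginning at $\tau$, let $\Pi'$ project onto a $\rho$-dimensional subspace containing those of $W_j$ and $v_{j,n}(\cdot,\tau)$. The integrand depends only on the path $\Pi'X$, whose law under $F_z$ depends only on $\Pi'z$. Apply Lemma B.1 to each step and sum.

*Conclusion.* By the definition of $\Theta$,
$$\mathbb E_{q_{j-1}}D_{j,n}\le2\,\mathbb E_{\mu_{j-1}}D_{j,n},\qquad \mathbb E_{q_j}\Gamma_j\le2\|\nabla R_j\|^2_{L^2(\mu_j)}.$$
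By Eqs. 7 and 17, each term in the first sum of Eq. 8 is at most $\sqrt C\,\epsilon/4$.

For the second sum, take $\Pi=I$ in the warm setting. Integration along a ray gives
$$|R_j(x)-R_j(0)|\le|\Pi x|\,\Gamma_j(x)^{1/2}.$$
Each $P\in\{\pi_j,\widetilde\pi_j\}$ is the time-$t_j$ law of a diffusion started at $0$ with drift bounded by $L$. Hence $(\mathbb E_P|\Pi X|^2)^{1/2}\le\sqrt\rho+L$. Cauchy–Schwarz gives
$$\mathbb E_P|R_j-R_j(0)|\le(\sqrt\rho+L)\sqrt{2C}\,\tfrac{13}4\epsilon\le4.6\,(\sqrt\rho+L)\sqrt C\,\epsilon .$$
Summing over the blocks proves Eq. 9. ∎

### B.4 Proof of Corollary 3.4

The ratio $p^{\rm tar}/q$ lies between the smallest and largest values of $w_l/w_l^0$. Thus $\operatorname{osc}(h-h^0)\le\log C$. Also, $q_j=\pi_j[S_{1-t_j}h^0]$, where $S_0$ is the identity.

If the log-ratio of two probability densities has oscillation at most $\log C$, their ratio is at most $C$. The warm-start condition therefore holds. Finally, $S_\delta$ is monotone and commutes with adding constants, so it does not increase the oscillation of a difference. This proves the last assertion. ∎

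## C FINITE SAMPLES AND UNBOUNDED FORCES

### C.1 Proof of Corollary 3.5

Take $r=d$ in case 1 and $r=\min(k,d)$ in case 2. Let $m=\lceil250L^2\rceil$. Choose $\epsilon$ so that the right side of Eq. 9 equals $\alpha$, and take $M$ and $n$ minimal in Eq. 6. We construct classes for which Assumption A holds with probability at least $1-\beta$.

Let $\mathcal G$ be the following class of gradient fields, all bounded by $L$.

- In case 1, it consists of the fields $\nabla S_sW$, where $W$ is $L$-Lipschitz and $\Delta\le s\le\delta$.
- In case 2, it consists of the fields $\nabla\log\sum_{l\le k}e^{c_l+y_l\cdot x}$ with $|y_l|\le L$. These potentials are $r$-ridges, include $h$, and form a family preserved by $S_s$.

In both cases, if the fitted gradients lie in $\mathcal G$, then so does every ideal regressor at each grid time.

Every regression input has second moment at most $4L^2d$. Put $\eta=\epsilon^2/(16L)$ and $B^2=128L^4d/\epsilon^2$. Let $\mathcal G_\eta\subset\mathcal G$ be an $\eta$-net for the supremum norm on the ball of radius $B$. By Markov's inequality, replacing an ideal regressor by nearest net elements increases its risk by at most
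$$4L\big(\eta+2L\cdot4L^2d/B^2\big)=\epsilon^2/2. \tag{18}$$
Use $\mathcal G_\eta$ for the potential fits. Use $\mathcal G_\eta^M$ for the controls, with one field per grid time.

*Net size in case 1.* We have $\nabla^2S_sW(x)=\operatorname{Cov}(\nabla W(Y),Y)/s$, where $Y$ is the endpoint of the ideal process of duration $s$ started at $x$. Since $(\mathbb E|Y-x|^2)^{1/2}\le\sqrt{ds}+Ls$, the fields are Lipschitz with constant $L(\sqrt{d/\Delta}+L)$. Rounding their values on a sufficiently fine grid gives $\log|\mathcal G_\eta|\le\mathrm{poly}(L/\epsilon)$ for fixed $d$.

*Net size in case 2.* Normalize $\max_lc_l=0$. Raising every $c_l<-A$ to $-A$ changes the field on the ball by at most $4Lk\,e^{2LB-A}$. This is $\eta/2$ for $A=2LB+\log(8Lk/\eta)$. Perturbing each $c_l$ and $y_l$ by at most $\kappa$ changes the field by at most $\kappa(1+2L(1+B))$. A net in parameter space therefore gives $\log|\mathcal G_\eta|=O\big(kd\log(2kdL/\epsilon)\big)$.

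*Estimation.* The losses lie in $[0,4L^2]$. In each control fit, draw $N$ independent pairs $(Z,Y)$, and reuse every pair at all $M$ grid times with one bridge sample per time. The empirical risk then separates over grid times. In each potential fit, also draw $N$ pairs.

Condition on the past and apply Hoeffding's inequality, with a union bound over fits, grid times and net elements. With probability at least $1-\beta$, every empirical risk is within $\epsilon^2/4$ of its expectation, provided that
$$N\ge128\,L^4\epsilon^{-4}\log\big(2m(n+1)M|\mathcal G_\eta|/\beta\big).$$
Together with Eq. 18, this proves Eq. 5.

The algorithm uses $(n+1)N$ force evaluations and at most $m(n+1)NM$ Euler steps in training. In case 1, $1/\epsilon=\mathrm{poly}(L)/\alpha$. In case 2, $C\le(2eL^2)^{2k}$, so $1/\epsilon\le(2L)^{O(k)}/\alpha$. ∎

### C.2 Proof of Proposition 3.6

Projection onto a ball is $1$-Lipschitz, which gives the Lipschitz bound. For $|x|>R$ and $\hat x=x/|x|$,
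$$\nabla h^R(x)=\frac R{|x|}(I-\hat x\hat x^\top)\nabla h(R\hat x).$$

Normalize $h$ so that $p^{\rm tar}=\gamma_1e^h$. The function $\gamma_1e^{h^R}$ agrees with $p^{\rm tar}$ on the ball. Its mass outside the ball is
$$b=\varrho(R)\int_R^\infty(s/R)^{d-1}e^{-(s^2-R^2)/2}\,ds\le\varrho(R)\int_0^\infty e^{-(R-(d-1)/R)u}\,du\le\frac{2\varrho(R)}R.$$
Put $a=p^{\rm tar}(|X|>R)$. The two normalized laws share mass at least $(1-a)/\max(1,1-a+b)$. Their distance is therefore at most $\max(a,b)$. ∎

## D LOWER BOUNDS FOR TWO SEPARATED MODES

Both proofs use the identity $S_sh_\theta=h_\theta+L^2s/2$.

### D.1 Proof of Proposition 3.7

Return $v_{j,i}(x,\tau)=L\tanh(Lx)$ in every control fit, and $W_j=h_0$ for every $j<m$. The resulting sampler is symmetric. We have $\pi_j=q_j$ for $j<m$ and $p^{\rm tar}\le2q$, so the warm-start condition holds with $C=2$.

In the blocks $j<m$, these fits are the ideal regressors and have zero excess risk. In block $m$, the ideal field is $L\tanh(Lx+\theta)$. Given $\tau$, every input has the form $X=\pm L+G+E$, where $G$ is a centered Gaussian of variance at most $1$ and $|E|\le2L\delta$. Hence $\mathbb P(|X|<L/4)\le2e^{-L^2/8}$. For $|x|\ge L/4$,
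$$|\tanh(Lx+\theta)-\tanh(Lx)|\le4|\theta|e^{2|\theta|}e^{-L^2/2}.$$
The excess risk is at most $4L^2\,\mathbb E|\tanh(LX+\theta)-\tanh(LX)|$, which is $O_\theta(L^2e^{-L^2/8})$. ∎

### D.2 Proof of Proposition 3.8

In the exact blocks, $\tanh(LX_t)$ is a martingale. We may therefore evaluate $b_i$ at the end of the first block. Rescale that block to unit length. Its iteration becomes AS for $h(y)=\log\cosh(\Lambda y)$, with target
$$\pi=\tfrac12\mathcal N(-\Lambda,1)+\tfrac12\mathcal N(\Lambda,1)$$
and optimal control $u^*(x)=\Lambda\tanh(\Lambda x)$.

All expectations below are under the optimal process, with $Y=X_1$. Norms and inner products are in the corresponding $L^2$ spaces. Put
$$P_tf(x)=\mathbb E[f(Y)\mid X_t=x],\qquad Af=-(\pi f')'/\pi .$$

**Linearization.** We claim that the $i$th control is $u^*+\theta e_i+O(\theta^2)$ in every $L^p$ with $p<\infty$. This is clear for $i=0$. Suppose that it holds for $i$, and let $w$ be the deviation from $u^*$.

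Since $|w|\le2\Lambda$, the Girsanov density $Z_t=1+\int_0^tZw\,dB$ has uniformly bounded moments of every order. Two applications of the Burkholder–Davis–Gundy inequality give $Z_1=1+\theta\int e_i\,dB+O(\theta^2)$. The terminal density relative to $\pi$ is thus
$$G=1+\theta f_i+O(\theta^2),\qquad f_i(Y)=\mathbb E\Big[\int e_i\,dB\ \Big|\ Y\Big].$$

Write the undamped update as $u^*+\widetilde w=P_t(h'G)/P_tG$. Then
$$\widetilde w=\mathbb E[(h'(Y)-u^*(X_t))(G-1)\mid X_t]-\widetilde w\,P_t(G-1).$$
Since $|\widetilde w|\le2\Lambda$, this first gives $\widetilde w=O(\theta)$. Substituting back gives $\widetilde w=\theta\operatorname{Cov}(h',f_i\mid X_t)+O(\theta^2)$, which proves the claim. In particular,
$$f_0(y)=\tanh(\Lambda y),\qquad b_i'(0)=\langle f_0,f_i\rangle .$$

**The linear update.** Let $\mathcal S$ be the space of smooth, $\pi$-centered functions whose derivatives of all orders grow at most polynomially. For $f\in\mathcal S$, integration by parts in the posterior gives
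$$\zeta_t:=\operatorname{Cov}(h',f\mid X_t=\cdot)=\partial_xP_tf-P_tf'.$$
The updated perturbation $f_+$ satisfies $\langle g,f_+\rangle=\int_0^1\mathbb E[\zeta_t\,\partial_xP_tg]\,dt$. Integrating by parts in $x$ yields
$$f_+(y)=-\int_0^1\mathbb E\big[\partial_x\zeta_t(X_t)+(u^*(X_t)-X_t/t)\,\zeta_t(X_t)\ \big|\ Y=y\big]\,dt.$$
Here $X_t=ty+\sqrt{t(1-t)}\,\xi$, and
$$P_tf(x)=\sum_\pm\tfrac12(1\pm\tanh\Lambda x)\ \mathbb Ef\big(x\pm\Lambda(1-t)+\sqrt{1-t}\,\xi\big).$$
The only singularity in the time integral is an integrable factor $t^{-1/2}$. Differentiating under the integrals shows that $f_+\in\mathcal S$.

Put $Kf=f-f_+$, so that $f_{i+1}=f_i-\eta_iKf_i$. Itô's isometry, followed by integration by parts in $Y$, gives
$$\langle g,Kf\rangle=\int_0^1\mathbb E[\partial_xP_tg(X_t)\,f'(Y)]\,dt=\int_0^1\langle P_tg,P_tAf\rangle\,\frac{dt}t. \tag{19}$$
Replacing $g$ by $Ag$ shows that
$$\mathcal E(g,f):=\langle g',(Kf)'\rangle=\int_0^1\langle P_tAg,P_tAf\rangle\,\frac{dt}t$$
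is a symmetric nonnegative form. Write $\mathcal E(f)=\mathcal E(f,f)$.

**Two estimates.** Let $\varsigma=\pm1$ be the mixture label, and put $A_\varsigma f=-f''+(y-\varsigma\Lambda)f'$. Then $P_tAf(X_t)=\mathbb E[A_\varsigma f(Y)\mid X_t]$. Given $\varsigma$, the pair $(X_t,Y)$ is Gaussian with correlation $\sqrt t$. Let $c_{l,\varsigma}$ be the orthonormal Hermite coefficients of $f$ in component $\varsigma$. Jensen's inequality gives
$$\mathcal E(f)\le\frac12\sum_{\varsigma}\sum_{l\ge1}l^2c_{l,\varsigma}^2\int_0^1t^{l-1}\,dt=\|f'\|^2.$$
Since $\|(Kf)'\|^2=\mathcal E(Kf,f)\le\|(Kf)'\|\,\mathcal E(f)^{1/2}$, we obtain
$$\|(Kf)'\|^2\le\mathcal E(f). \tag{20}$$

For centered $g$, we have $\|P_tg\|^2=\int_0^t\|\partial_xP_sg\|^2ds$. Moreover,
$$\partial_xP_sg=\frac{\operatorname{Cov}(g,Y\mid X_s)}{1-s},\qquad\operatorname{Var}(Y\mid X_s)\le(1-s)+\Lambda^2(1-s)^2 .$$
Thus $\|P_tg\|^2\le3\Lambda^2t\|g\|^2$ for $t\le1/2$. The same bound holds for $t\ge1/2$ because $P_t$ is a contraction. Cauchy–Schwarz in Eq. 19 now gives
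$$\|Kf\|^2\le3\Lambda^2\,\mathcal E(f). \tag{21}$$

**Conclusion.** Equation 20 implies $\|f_{i+1}'\|^2\le\|f_i'\|^2-\eta_i\mathcal E(f_i)$. Hence $\sum_i\eta_i\mathcal E(f_i)\le\|f_0'\|^2$. By Eq. 21 and Cauchy–Schwarz,
$$\|f_i-f_0\|^2\le3\Lambda^2\,i\,\|f_0'\|^2 .$$
Using $\pi(y)=\gamma_1(y)e^{-\Lambda^2/2}\cosh(\Lambda y)$ and $\int_{\mathbb R}\operatorname{sech}^3<1.571$, we find
$$\|f_0'\|^2\le0.63\,\Lambda e^{-\Lambda^2/2},\qquad\|f_0\|^2\ge1-e^{-\Lambda^2/2}\ge0.39 .$$
For $i\le e^{\Lambda^2/2}/(20\Lambda^3)$, it follows that $\|f_i-f_0\|^2\le0.0945\le\|f_0\|^2/4$. Therefore
$$b_i'(0)=\langle f_0,f_i\rangle\ge\tfrac12\|f_0\|^2=\tfrac12b_0'(0).\qquad∎$$
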